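# Minimax Prior Shift Estimation for Positive Unlabeled Data with a Learned Kernel Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the class prior of an unlabeled target sample when the source data are positive and unlabeled. The known kernel bound has order $\sqrt{M\log(1/\delta)/N}/\mathrm{MMD}$. It requires a kernel bounded by $M$ and samples of size $N\gtrsim M\log(1/\delta)/\mathrm{MMD}^2$. We construct an estimator for which $\sqrt M/\mathrm{MMD}$ is replaced by the noise-to-signal ratio of the best function in the reproducing kernel Hilbert space, with an explicit correction for small source samples. The kernel may be unbounded. The error can be of order $N^{-1/2}$ in problems where the earlier estimator is inconsistent. A lower bound shows that the rate is minimax in the signal, the variance, the size of the kernel, the sample size and the confidence level jointly. Adapting to an unknown signal and variance costs at most an iterated logarithm. We also give a calculable error bound which holds for all distributions.

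## 1 INTRODUCTION

In Positive Unlabeled (PU) learning one has a sample from the positive class and a sample from the whole population, but no labeled negatives. A registry of diagnosed patients together with a population survey is a standard example. If the prevalence later changes, it has to be estimated again from new unlabeled data. This is prior shift estimation for PU data.

Mielniczuk, Rejchel and Teisseyre (2026), cited below as MRT, proposed the kernel estimator TCPU for this task. Let $N$ be the smallest of the three sample sizes and let $M=\sup_xK(x,x)$. Let $D_K$ be the maximum mean discrepancy (MMD) between the source population and the positive class. Their main theorem states that, for $\alpha\in(0,1)$ and small $\delta$, with probability at least $1-3\delta$,
$$|\hat\pi'_{\rm TCPU}-\pi'|\le\frac{4\sqrt M}{\alpha D_K}\sqrt{\frac{\log(1/\delta)}{N}},\qquad\text{provided}\quad N\ge\frac{16M\log(1/\delta)}{(1-\alpha)^2D_K^2}.\tag{1}$$
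For unbounded kernels with $\mathbb EK(X,X)<\infty$ they prove consistency.

The main contribution of this paper is an estimator which improves (1) in three ways.

1. The factor $\sqrt M/D_K$ becomes $s/D$. Here $D$ is the difference of means and $s$ is the standard deviation of any unit-norm function in the Hilbert space. The estimator does not know this function. For universal kernels and large samples, the Hellinger distance takes the place of $D_K/\sqrt M$.
2. The condition $\mathbb EK(X,X)<\infty$ suffices for the non-asymptotic bound.
3. There is no condition on the sample size. Below the threshold in (1) we find the exact rate, and it differs between bounded and unbounded kernels.

We prove a matching lower bound, which holds in particular for the Gaussian kernel. The improvements concern rates. Our absolute constants are large and have not been optimized.

## 2 PRIOR SHIFT WITH PU SOURCE DATA

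Let $P_+$ and $P_-$ be the class-conditional distributions on a separable metric space $\mathcal X$. The source and target populations are
$$P=\pi P_++(1-\pi)P_-,\qquad P'=\pi'P_++(1-\pi')P_-.$$
We observe independent samples $X_1,\dots,X_n\sim P$, $X_1^+,\dots,X_m^+\sim P_+$ and $X_1',\dots,X'_{n'}\sim P'$. As in the theorems of MRT, $\pi<1$ is known. Eliminating $P_-$ gives
$$(1-\pi)P'=(1-\pi')P+(\pi'-\pi)P_+.\tag{2}$$

We write $Pf=\int f\,dP$ and $\bar P=(P+P_+)/2$. We set $N_0=\min(n,m)$ and $N=\min(N_0,n')$, and assume $N_0\ge8$ and $n'\ge2$. The letters $C,c$ denote positive absolute constants which may change from line to line.

Let $K$ be a continuous kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=K(x,\cdot)$. We allow $M=\infty$. Let $T$ be a finite positive number with
$$\int K(x,x)\,\bar P(dx)\le T\le M.\tag{3}$$
For a bounded kernel one may take $T=M$. Remark 1 treats unknown $T$.

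We call $f\in\mathcal H$ an **$(s,D)$-witness** if
$$\|f\|_{\mathcal H}\le1,\qquad|Pf-P_+f|\ge D>0,\qquad\mathrm{Var}_{\bar P}f\le s^2.$$
The difficulty of the problem will be measured by $\rho$, where
$$Q=\frac{s^2}{D^2},\qquad R=1+\frac{T}{N_0D^2},\qquad\mu=\min\Big(\frac MT,\,Q\Big),\qquad\rho^2=RQ+R^2\mu.\tag{4}$$
Since $\mathrm{Var}_{\bar P}f\ge D^2/4$, we have $Q\ge\mu\ge1/4$.

## 3 ESTIMATION OF THE TARGET CLASS PRIOR

### 3.1 WTCPU: an estimator based on a learned witness

The estimator learns a bounded function from the source data and then solves (2) for that function. We call it **WTCPU** (Witness TCPU).

**Folds.** Let $k$ be the largest power of two with $4k\le N_0$. For $j\le3k$ draw independent fair signs $y_j$. Put $x_j=X_j$ if $y_j=1$, and $x_j=X_j^+$ otherwise. Divide these i.i.d. pairs into three folds of size $k$. The symbol $\mathbb E$ denotes integration over a fresh pair $(x,y)$. Thus $x\sim\bar P$ and $\mathbb Eyg(x)=(Pg-P_+g)/2$.

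**Candidates.** Define in $\mathcal H\oplus\mathbb R$
$$\tilde\phi(x)=(\phi(x),\sqrt T),\qquad\varphi_\Lambda(x)=\tilde\phi(x)\,1\{\|\tilde\phi(x)\|^2\le\Lambda\}.$$
Take nonempty subsets $I$ of the first fold and $J$ of the second, and integers $0\le i,r\le\log_2k$. Put
$$\Lambda=2^{-i}|I|T,\qquad S=\sum_{j\in I}\varphi_\Lambda(x_j)\otimes\varphi_\Lambda(x_j),\qquad V=S+\Lambda\,\mathrm{Id}.$$
The candidate indexed by $(I,J,i,r)$ is
$$g(x)=\mathrm{clip}\Big(2^{-r}\frac{|I|}{|J|}\sum_{j\in J}y_j\langle\varphi_\Lambda(x_j),V^{-1}\varphi_\Lambda(x)\rangle\Big),\tag{5}$$
where clip is the projection onto $[-1,1]$. It can be evaluated from kernel matrices.

**Selection.** Let $b(I)$ be the smallest power of two $B$ such that $I$ is a union of blocks when its fold is cut into $B$ equal consecutive blocks. Define $b(J)$ in the same way, and set
$$\mathrm{pen}(g)=2b(I)+2b(J)+2\log(i+1)+2\log(r+1).$$
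Let $\hat g$ be a candidate maximizing
$$\sum_{j\in\text{third fold}}\big[y_jg(x_j)-2g(x_j)^2\big]-9\,\mathrm{pen}(g).$$

**Estimation.** Let $\hat P,\hat P_+$ be the empirical distributions of the source observations with indices above $3k$. Let $\hat P'$ be that of the target sample. Put $\hat\Delta=\hat P\hat g-\hat P_+\hat g$. The estimator $\tilde\pi'$ is the projection onto $[0,1]$ of
$$1-(1-\pi)\,\frac{\hat P'\hat g-\hat P_+\hat g}{\hat\Delta}.$$
If $\hat\Delta=0$, we set $\tilde\pi'=\pi$. The estimator does not depend on $s$, $D$ or the confidence level.

**Lemma 1.** *If $\hat\Delta\neq0$, then*
$$|\tilde\pi'-\pi'|\le\frac{\big|(1-\pi')(\hat P-P)\hat g+(\pi'-\pi)(\hat P_+-P_+)\hat g-(1-\pi)(\hat P'-P')\hat g\big|}{|\hat\Delta|}.$$

*Proof.* Before projection the error equals $[(1-\pi')\hat P+(\pi'-\pi)\hat P_+-(1-\pi)\hat P']\hat g/\hat\Delta$. Now use (2). Projection cannot increase the error. ∎

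Write $\mathcal J_a(g)=\mathbb E[yg(x)-ag(x)^2]$.

**Lemma 2.** *For $t>0$, with probability at least $1-2e^{-t}$,*
$$\mathcal J_1(\hat g)\ge\max_g\big\{\mathcal J_3(g)-9(\mathrm{pen}(g)+2t)/k\big\}.$$

*Proof.* Condition on the first two folds. At most $2^B$ sets have $b(I)=B$, so $\sum_ge^{-\mathrm{pen}(g)}\le0.4^2\cdot2^2<1$. The variable $Z=yg-2g^2$ satisfies $|Z|\le3|g|$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb Ee^{Z/9}\le e^{\mathcal J_1(g)/9},\qquad\mathbb Ee^{-Z/9}\le e^{-\mathcal J_3(g)/9}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ all candidates satisfy $\sum_jZ_j\le k\mathcal J_1(g)+9(\mathrm{pen}(g)+t)$. With the same probability, the candidate attaining the maximum in the lemma satisfies $\sum_jZ_j\ge k\mathcal J_3(g)-9t$. The definition of $\hat g$ gives the claim. ∎

### 3.2 Non-asymptotic error bounds and their optimality

For $\delta\in(0,1/2]$ let
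$$L=\log(1/\delta),\qquad L_R=L+\log\log(eR),\qquad v=\frac{(1-\pi')^2}{n}+\frac{(\pi'-\pi)^2}{m}+\frac{1-\pi}{n'}\le\frac3N.$$
The results of this subsection are proved in the supplement.

**Theorem 1.** *Assume (3) and suppose that an $(s,D)$-witness exists.*

*(i) If $N_0\ge C\rho^2L_R$, then with probability at least $1-\delta$,*
$$|\tilde\pi'-\pi'|\le C\rho\sqrt{vL}.$$

*(ii) For all sample sizes, with probability at least $1-\delta$,*
$$|\tilde\pi'-\pi'|\le C\rho\sqrt{L_R/N}.$$

*(iii) If $s$ and $D$ are known, a version of the estimator satisfies (i) and (ii) with $L$ in place of $L_R$.*

Parts (i) and (ii) apply to every witness, so we may use the best one. The main regimes of $\rho$ are as follows.

| Source sample size | Kernel | Order of $\rho$ |
|---|---|---|
| $N_0\ge T/D^2$ | any | $s/D$ |
| $N_0<T/D^2$ | $M=T$ | $\dfrac{s\sqrt T}{D^2\sqrt{N_0}}+\dfrac{T}{N_0D^2}$ |
| $N_0<T/D^2$ | $M=\infty$ | $\dfrac{sT}{N_0D^3}$ |

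The normalized difference of the mean embeddings is a $(\sqrt M,D_K)$-witness. With $T=M$, the condition in (1) gives $R\le2$ and $\rho^2\le6M/D_K^2$. Hence Theorem 1 contains the bound (1) up to an absolute constant.

A better witness removes the kernel from the bound. Let $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dP_+})^2$.

**Corollary 1.** *Assume (3) and $P_+\ne P_-$. Suppose that $\mathcal H$ is dense in $L^2(\bar P)$, as it is for the Gaussian kernel. Then there is $N_*=N_*(K,T,P,P_+)$ such that, for $N_0\ge N_*$ and all $n'$ and $\delta$, with probability at least $1-\delta$,*
$$|\tilde\pi'-\pi'|\le\frac{C}{\mathrm{Hel}}\sqrt{\frac LN}.$$

One always has $D_K/\sqrt M\le2\,\mathrm{Hel}$, and Section 5 shows that the gap can be arbitrarily large.

Next we give a bound which can be calculated from the data. For a sample of size $l$ on which $\hat g$ has unbiased sample variance $\hat\sigma^2$, consider
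$$\sqrt{\frac{2\hat\sigma^2\log(12/\delta)}{l}}+\frac{14\log(12/\delta)}{3(l-1)}.$$
Denote this quantity by $\tau,\tau_+,\tau'$ for the samples defining $\hat P,\hat P_+,\hat P'$. Put
$$\hat\varepsilon=\min\big\{1,\ (\tau+\tau_++(1-\pi)\tau')/|\hat\Delta|\big\}.$$

**Theorem 2.** *For all $P_+,P_-,\pi'$, even if (3) fails, $|\tilde\pi'-\pi'|\le\hat\varepsilon$ with probability at least $1-\delta$. Under the assumptions of Theorem 1(i), also $\hat\varepsilon\le C\rho\sqrt{L/N}$ with probability at least $1-\delta$.*

The next theorem shows that every term in (4) is needed.

**Theorem 3.** *Let $K$ be either*

*(a) a Gaussian kernel on $\mathbb R^p$, with any bandwidth and any $p\ge1$, and $T=M=1$; or*

*(b) the linear kernel on $\{x\in\ell_2:\|x\|^2\le M\}$, with any $M\in(0,\infty]$ and any finite $T\in(0,M]$.*

*There is $c_\pi>0$, depending only on $\pi$, with the following property. Let $n'\le n=m$, $s^2\le T$, $0<D\le c_\pi s$ and $\delta\le1/10$. For every estimator $\hat\pi'$ there are $P_+,P_-,\pi'$ which satisfy (3), admit an $(s,D)$-witness, and for which*
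$$\Pr\Big(|\hat\pi'-\pi'|\ge c_\pi\min\big\{1,\rho\sqrt{L/N}\big\}\Big)>\delta.$$

For fixed $\pi$, Theorems 1(iii) and 3 show that the minimax error at level $1-\delta$ on these classes has order $\min\{1,\rho\sqrt{L/N}\}$, with no logarithmic gap.

WTCPU examines exponentially many candidates. A small subfamily retains most of the guarantee.

**Proposition 1.** *Keep only the candidates for which $I$ and $J$ are single blocks of the same size and at the same position in their folds. There are $O(k\log^2k)$ of them, so the estimator runs in polynomial time. Theorem 1(i)–(ii) and Theorem 2 hold for it with $R$ replaced throughout by $1+TL/(N_0D^2)$.*

In particular, this version attains $\rho\asymp s/D$ once $N_0\ge TL/D^2$, a condition of the same form as in (1).

**Remark 1.** One may pool the candidates from a sequence of pairs $(K_h,T_h)$, $h\ge1$, adding $2\log(h+1)$ to the penalty. Lemma 2 still holds, and only the penalty of the candidate built in the proof changes. Theorem 1(i)–(ii) then holds for each pair satisfying (3), with $L_R+\log(h+1)$ in place of $L_R$. This covers the choice of bandwidth. Taking $T_h=2^h$ covers an unbounded kernel with unknown $T$.

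## 4 RELATED WORK

### 4.1 Estimation of class proportions

For fully labeled source data and bounded features, Iyer et al. (2014) and Dussap et al. (2023) prove bounds of type (1). The latter weight the sample sizes by the class proportions, as our $v$ does, but keep the factor $\sqrt M/\mathrm{MMD}$.

The last step of WTCPU is the PU form of the ratio estimator of Vaz et al. (2019). They also propose choosing its function by a regularized variance criterion in $\mathcal H$, but their risk bounds concern a function fixed in advance. Covariance-aware matching also appears in Dussap (2024), and Chow (2022) studies asymptotically efficient estimation. The idea of using variances is therefore not ours. What we add is the sharp finite-sample cost of learning the function, under (3) alone.

### 4.2 Testing and proof techniques

Gerber, Jiang, Polyanskiy and Sun (2023) test a mixture proportion with a debiased MMD statistic. They assume bounded densities, and their bounds involve the largest eigenvalue and the Hilbert–Schmidt norm of the kernel operator. Their bounds and ours are not ordered in general. Section 5 gives a case where ours is polynomially smaller. Sharp high-confidence testing rates for finite alphabets are due to Diakonikolas et al. (2021) and Gerber, Han and Polyanskiy (2023).

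The functions (5) are clipped kernel Fisher discriminants. Such discriminants were used for testing by Harchaoui et al. (2007), Kübler et al. (2022) and Hagrass et al. (2024).

Lemma 3 combines PAC-Bayes bounds for Gram operators (Oliveira, 2016; Giulini, 2018) with a duality argument in the spirit of Steinhardt et al. (2018). Proposition 1 uses a leave-one-out argument as in Mourtada and Rosasco (2022). The lower bound adapts the paired perturbations of Paninski (2008) and the random heavy atoms of Diakonikolas and Kane (2016).

## 5 EXAMPLES

Take $K(x,x')=1\{x=x'\}$, so that $T=M=1$. Let $n=m=n'=N$ and fix $\pi$.

**TCPU can be inconsistent.** Let $P_+$ and $P_-$ be uniform on two disjoint sets of $N$ points. The function equal to $\pm(2N)^{-1/2}$ on these sets is a witness with $s\asymp D\asymp N^{-1/2}$. Hence $\rho\asymp1$, and WTCPU has error $O(\sqrt{L/N})$.

TCPU equals $1-(1-\pi)\langle\hat P-\hat P_+,\hat P'-\hat P_+\rangle/\|\hat P-\hat P_+\|^2$, computed in $\ell_2$ from the full samples. The numbers of coinciding pairs of observations have variances $O(N)$. By Chebyshev's inequality, TCPU tends in probability to
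$$1-(1-\pi)\frac{2(1-\pi)(1-\pi')+1}{2(1-\pi)^2+2}.$$
This differs from $\pi'$ unless $1-\pi'=(1-\pi)/2$.

**Uninformative variation.** Now move half of the mass of both classes to two common points, in equal parts. We still have $\rho\asymp1$. However, the covariance operator has an eigenvalue of order one, while $D_K\asymp N^{-1/2}$. Bounds based on $M$ or on the largest eigenvalue therefore do not tend to zero.

**Finite alphabets.** Suppose that $P$ and $P_+$ live on $h$ points and are at total variation distance $\epsilon$. The function $h^{-1/2}\mathrm{sign}(P-P_+)$ gives $s^2=1/h$ and $D=2\epsilon/\sqrt h$. The condition $N_0\gtrsim\rho^2L$ becomes
$$N_0\gtrsim h^{2/3}L^{1/3}\epsilon^{-4/3}+(\sqrt{hL}+L)\epsilon^{-2}.$$
This is the known optimal sample size for merely detecting that $P\ne P_+$ (Diakonikolas et al., 2021).

## 6 CONCLUSIONS AND FUTURE WORK

We have determined the minimax rate of prior shift estimation for PU data in terms of the signal and variance of a kernel witness. The rate contains the earlier bound, extends it to unbounded kernels and small samples, and can be smaller by a factor of order $\sqrt N$. We do not know whether the iterated logarithm is necessary for adaptation, or whether the optimal dependence on $\delta$ can always be attained in polynomial time. Sharp constants, unknown $\pi$ and empirical performance are not treated here.

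# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

We begin with two facts. Let $f$ be an $(s,D)$-witness, and put $f_0=f-\bar Pf$ and $\tilde f=(f,-\bar Pf/\sqrt T)$. Then
$$\langle\tilde f,\tilde\phi\rangle=f_0,\qquad\|\tilde f\|^2\le2,\qquad\mathbb E\|\tilde\phi\|^2\le2T,\qquad|\mathbb Eyf_0|\ge D/2.$$
Suppose that $\Lambda\ge64T\mu$. If $\mu=M/T$, then $\varphi_\Lambda=\tilde\phi$. Otherwise Markov's inequality gives $\bar P(\|\tilde\phi\|^2>\Lambda)\le1/(32Q)$. Hence, for any $w:\mathcal X\to[0,1]$ with $\mathbb E(1-w)\le1/(32Q)$, the Cauchy–Schwarz inequality gives
$$|\langle\tilde f,\mathbb Ewy\varphi_\Lambda\rangle|\ge D/2-s/\sqrt{16Q}=D/4.$$
A second application of that inequality gives the first fact:
$$\|V^{-1/2}\mathbb Ewy\varphi_\Lambda\|^2\ge\frac{D^2}{16(\langle\tilde f,S\tilde f\rangle+2\Lambda)}.\tag{6}$$
The second fact follows from $|z-\mathrm{clip}(z)|\le z^2$:
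$$y\,\mathrm{clip}(z)-3\,\mathrm{clip}(z)^2\ge\max(yz-4z^2,\,-4).\tag{7}$$

We now prove (i). Put $A=2^{37}$. Let $\bar R$ be the power of two in $[AR,2AR)$. Let $B$ be the largest power of two not exceeding $k/(A^3\rho^2)$. If the constant in the assumption of (i) is large enough, then $B\ge A\max(1,L_R)$. Set
$$\Lambda=\frac{kT}{B\bar R^2}\ge\frac{AT\rho^2}{4R^2}\ge64T\mu,\qquad\varphi=\varphi_\Lambda.$$

**Step 1: the first fold.** Cut this fold into $B$ blocks. Call a block good if its averages of $f_0^2$ and $\|\tilde\phi\|^2$ are at most $8s^2$ and $16T$, respectively. Each block is good with probability at least $3/4$. By Hoeffding's inequality, there are at least $B/2$ good blocks except with probability $e^{-B/8}$.

Apply Lemma 3 below to every union of $B/2$ blocks, with $l=k/2$, $\kappa=\bar R\Lambda$ and $t=B$. All these applications succeed except with probability $(2/e)^B$. Since $\mathbb E\|\varphi\|^4\le2T\Lambda$, the number $\beta$ in that lemma is at most $3B$.

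Let $I$ be a union of $B/2$ good blocks. Then $\langle\tilde f,S\tilde f\rangle\le4ks^2$ and $\mathrm{tr}\,S\le8kT$. Lemma 3 gives a function $w$ such that $\Sigma_w=\frac k{10}\mathbb E[w\,\varphi\otimes\varphi]$ satisfies
$$\mathbb E(1-w)\le\frac{30B}k\le\frac1{32Q},\qquad\Sigma_w\preceq\bar RV,\qquad\|(\Sigma_w-S)_+\|_{HS}\le\bar R\Lambda\sqrt{3B}.$$
Define
$$\psi=\sqrt{\frac{k}{64\bar R}}\,V^{-1/2}\varphi,\qquad d=\mathbb Ewy\psi,\qquad\Gamma=\mathbb E[w\,\psi\otimes\psi]=\frac{10}{64\bar R}V^{-1/2}\Sigma_wV^{-1/2}.$$
Then $\|\Gamma\|\le1$. We also have $\Sigma_w\preceq S+(\Sigma_w-S)_+$ and
$$\|V^{-1/2}SV^{-1/2}\|_{HS}^2\le\mathrm{tr}\,S/\Lambda\le8B\bar R^2.$$
The Hilbert–Schmidt norm is monotone on positive operators, so
$$\|\Gamma\|_{HS}\le\tfrac{10}{64}(\sqrt8+\sqrt3)\sqrt B\le\sqrt B.$$
Finally, we use (6) together with $RQ\le\rho^2$ and $T/(kD^2)\le8R$. This gives
$$\frac{B}{k\|d\|^2}\le1024\Big(\frac{4\bar RQB}{k}+\frac{2T}{k\bar RD^2}\Big)\le1024\Big(\frac8{A^2}+\frac{16}A\Big)\le2^{-22}.\tag{8}$$

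**Step 2: the second fold.** Fix a first fold for which Step 1 succeeds. Lemma 4 below applies with $B'=256B$ and $\ell=k/(512B)$. Except with probability $e^{-64B}$, it gives a set $J$ with $b(J)\le512B$ such that $u=|J|^{-1}\sum_{j\in J}y_j\psi(x_j)$ satisfies
$$\langle u,d\rangle\ge\tfrac23\|d\|^2,\qquad\langle u,\Gamma u\rangle\le4\|d\|^2.$$
The function $g^*=\mathrm{clip}(\langle u,\psi\rangle/64)$ is the candidate with $2^i=B\bar R^2/2$ and $2^r=2048\bar R$. These indices are admissible, since $r\le i$ and $\Lambda\ge T$.

Use the first bound in (7) with weight $w$ and the second with weight $1-w$. By (8),
$$\mathcal J_3(g^*)\ge\Big(\frac1{96}-\frac1{256}\Big)\|d\|^2-\frac{120B}k\ge\frac{16000B}{k}.$$

**Step 3: selection.** We have $i+1\le\log_2B+76+3\log R\le B\log(eR)$. Hence $\log(i+1)\le2B$ and $\mathrm{pen}(g^*)\le1034B$. Lemma 2 with $t=B$ gives $\mathcal J_1(\hat g)\ge B/k$, and so
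$$\mathcal J_1(\hat g)\ge c/\rho^2.\tag{9}$$
The total failure probability so far is at most $5e^{-B/8}\le\delta/2$.

**Step 4: estimation.** Condition on $\hat g$ satisfying (9), and put $\Delta=P\hat g-P_+\hat g$. Then
$$\Delta\ge2c/\rho^2+P\hat g^2+P_+\hat g^2.$$
By (2), $(1-\pi)P'\le P+P_+$, so $(1-\pi)P'\hat g^2\le\Delta$ as well.

We use Bernstein's inequality in the following form. For a function bounded by 1 with second moment $\sigma^2$, an average over $l$ observations is within $\sqrt{2\sigma^2t/l}+2t/l$ of its mean, except with probability $2e^{-t}$. Apply it to $\hat g$ and $\hat g^2$ in each of the three remaining samples, with $t=\log(24/\delta)\le6L$. These samples have sizes at least $n/4$, $m/4$ and $n'$. The total failure probability is at most $\delta/2$.

By the assumption of (i), $L/N_0$ is at most an arbitrarily small constant times $\Delta$. Therefore
$$|(\hat P-P)\hat g|\le C\sqrt{\Delta L/n}\le\Delta/4,\qquad|(\hat P_+-P_+)\hat g|\le C\sqrt{\Delta L/m}\le\Delta/4,$$
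$$(1-\pi)|(\hat P'-P')\hat g|\le C\sqrt{(1-\pi)\Delta L/n'}+C(1-\pi)L/n'.$$
Thus $\hat\Delta\ge\Delta/2$. Lemma 1 bounds the error by $C(z+z^2)$, where $z=\sqrt{vL/\Delta}$. The error is also at most 1, so it is at most $Cz\le C\rho\sqrt{vL}$. This proves (i).

If the assumption of (i) holds, then (ii) follows from $v\le3/N$. If it fails, the bound in (ii) exceeds 1 for a suitable constant.

For (iii), note that the pair $(i,r)$ in Step 2 depends only on $N_0,T,M,s,D$. Keep only this pair and delete the two logarithms from the penalty. Lemma 2 remains valid. The term $\log\log(eR)$ was used only to bound those logarithms, so it disappears. When $N_0<C\rho^2L$, output $\pi$. ∎

### A.2 Proof of Corollary 1

Let $p,p_+$ be the densities of $P,P_+$ with respect to $\bar P$, so that $p+p_+=2$. The function $f_*=p-p_+$ satisfies
$$Pf_*-P_+f_*=\mathrm{Var}_{\bar P}f_*=\bar Pf_*^2\ge2\,\mathrm{Hel}^2.$$
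Approximate $f_*$ in $L^2(\bar P)$ by an element of $\mathcal H$ and normalize it. This gives a witness with $Q\le1/\mathrm{Hel}^2$. For $N_0\ge N_*=T/D^2$ we have $R\le2$ and $\rho^2\le6Q$. Now apply Theorem 1(ii). ∎

### A.3 Proof of Theorem 2

Theorem 4 of Maurer and Pontil (2009) concerns $l\ge2$ i.i.d. variables in $[0,1]$ with sample variance $\hat\sigma^2$. It states that, with probability at least $1-\delta'$, the expectation exceeds the sample mean by at most
$$\sqrt{\frac{2\hat\sigma^2\log(2/\delta')}{l}}+\frac{7\log(2/\delta')}{3(l-1)}.$$
Given $\hat g$, apply it to $(1\pm\hat g)/2$ in each of the three samples, with $\delta'=\delta/6$. Lemma 1 then gives the first claim.

On the event of Step 4, each sample variance is at most $C$ times the sum of the corresponding second moment and $L/l$. Hence $\tau$, $\tau_+$ and $(1-\pi)\tau'$ are all at most $C(\sqrt{\Delta L/N}+L/N)$. The second claim follows from $\hat\Delta\ge\Delta/2\ge c/\rho^2$ and $\hat\varepsilon\le1$. ∎

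### A.4 Proof of Theorem 3

In this proof, constants hidden in $\asymp$ and $\lesssim$ may depend on $\pi$.

**Construction.** Put $\Theta=1025$, $C_\pi=2\Theta^{3/2}/(1-\pi)$ and
$$q=\max\Big(\frac TM,\frac{4C_\pi^2}{Q}\Big),\quad\epsilon=\frac{C_\pi}{\sqrt{qQ}},\quad h=\Big\lceil\frac T{s^2}\Big\rceil,\quad a=\frac{8nq}h,\quad\kappa=\frac T{\Theta q}.$$
Then $\epsilon\le1/2$, and $q\le1$ if $c_\pi\le1/(2C_\pi)$. We have $1/q\asymp\mu$, $Q\asymp1/(q\epsilon^2)$ and $a\epsilon^2\asymp nD^2/T$. Substituting in (4) gives
$$\rho^{-2}\asymp q\epsilon^2\min(1,a\epsilon^2)\min(1,a).\tag{10}$$

Choose $2h$ points $z_{i,\pm}$, $i\le h$, whose kernel matrix is at least $\kappa\,\mathrm{Id}$. In case (a), where $q=1$, take them sufficiently far apart. In case (b), take orthogonal vectors of squared norm $\kappa\le M$.

Draw independent fair signs $\sigma_i$. If $a\le1$, also draw independent Bernoulli$(a)$ variables $\eta_i$. Otherwise put $\eta_i=0$. For $t\in[0,1]$, let the measure $\lambda_t$ give mass
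$$a(1\pm t\epsilon\sigma_i)+\eta_i$$
to $z_{i,\pm}$, and mass $16n(1-q)$ to the origin. Its total mass $Z\ge16n$ does not depend on $t$. Set $P_+=\lambda_1/Z$ and $P_-=\lambda_0/Z$. Then $P=\lambda_\pi/Z$ and $P'=\lambda_{\pi'}/Z$.

**Membership in the class.** Let $\mathcal E=\{\sum_i\eta_i\le1024\cdot8nq\}$. By the Markov and Chernoff inequalities,
$$\Pr(\mathcal E^c)\le\min(2^{-10},e^{-8nq})\le e^{-4nq}/32.$$
On $\mathcal E$ we have $Z\le16n\Theta$, and the points $z_{i,\pm}$ have total probability at most $\Theta q$. So (3) holds in case (b). It always holds in case (a).

The minimum-norm function with $f(z_{i,\pm})=\pm\sigma_i\sqrt{\kappa/(2h)}$ has norm at most 1. On $\mathcal E$,
$$\bar Pf^2\le\frac{\Theta q\kappa}{2h}\le s^2,\qquad P_+f-Pf\ge\frac{(1-\pi)q\epsilon}{\Theta}\sqrt{\frac\kappa{2h}}\ge D,$$
where the last inequality uses $h\le2T/s^2$. Thus $f$ is an $(s,D)$-witness.

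**Divergence.** Let $\omega=n'/n$, $(\omega_1,\omega_2,\omega_3)=(1,1,\omega)$ and $(t_1,t_2,t_3)=(\pi,1,\gamma)$. Observe three independent Poisson processes with intensities $\omega_j\lambda_{t_j}$. Let $\mathbb M_\gamma$ be their joint law averaged over $\sigma$ and $\eta$. Under $\mathbb M_\gamma$ the $h$ pairs of points carry i.i.d. count vectors. The counts at the origin are independent of these, and their law does not depend on $\gamma$.

Fix $\gamma_0,\gamma_1\in[0,1]$ at distance $\vartheta$. We claim that the Kullback–Leibler divergence for one pair is at most
$$C\omega\vartheta^2a\epsilon^2\min(1,a\epsilon^2)\min(1,a).\tag{11}$$

Let $p_{b,\gamma}$ be the law of six independent Poisson counts $c_{j,\pm}$ with means $\omega_j(b\pm\sigma a\epsilon t_j)$, averaged over the sign $\sigma$. Put $W=2(2+\omega)\le6$ and $\nu_\beta(c)=\prod_{j,\pm}(\omega_j\beta)^{c_{j,\pm}}/c_{j,\pm}!$. The inequality of arithmetic and geometric means gives
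$$p_{b,\gamma}\ge e^{-Wb}\nu_\beta\qquad\text{if }0<\beta\le\sqrt{b^2-a^2\epsilon^2}.\tag{12}$$
With $\xi=2a^2\epsilon^2/\beta$, summing the exponential series gives
$$\sum_c\frac{p_{b,\gamma}\,p_{b,\gamma'}}{\nu_\beta}=e^{-2Wb+Wb^2/\beta}\cosh\big(\xi(\pi^2+1+\omega\gamma\gamma')\big).$$
The mixed derivative of the cosh factor in $\gamma,\gamma'$ is at most $4\omega\xi^2\cosh3\xi$. Integrating it over the square with endpoints $\gamma_0,\gamma_1$ yields
$$\sum_c\frac{(p_{b,\gamma_0}-p_{b,\gamma_1})^2}{\nu_\beta}\le4\omega\vartheta^2\xi^2\cosh(3\xi)\,e^{-2Wb+Wb^2/\beta}.\tag{13}$$
We consider three cases, using $\mathrm{KL}\le\chi^2$ in the first two.

- **$a\le1$.** The law for one pair is $(1-a)p_{a,\gamma}+ap_{a+1,\gamma}$. By (12) it is at least $ae^{-12}\nu_1$. Convexity of the square and (13) with $\beta=1$ give $\chi^2\le C\omega\vartheta^2a^3\epsilon^4$.
- **$1<a\le\epsilon^{-2}$.** Take $b=a$ and $\beta=a\sqrt{1-\epsilon^2}$. Then $\xi\le3a\epsilon^2\le3$ and $W(a^2/\beta-a)\le6$. So (12) and (13) give $\chi^2\le C\omega\vartheta^2a^2\epsilon^4$.
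- **$a>\epsilon^{-2}$.** Revealing $\sigma$ can only increase the divergence. Since $\mathrm{KL}(\mathrm{Poi}(\lambda)\|\mathrm{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$, the divergence is at most $4\omega\vartheta^2a\epsilon^2$.

This proves (11). By (10), $\mathrm{KL}(\mathbb M_{\gamma_0}\|\mathbb M_{\gamma_1})\lesssim n'\vartheta^2/\rho^2$.

**Reduction to testing.** Take $\vartheta=3c_\pi\min(1,\rho\sqrt{L/n'})$ and $L_0=\min(L,n'q)$. Since $\rho^{-2}\lesssim q$, the divergence is at most $L_0/4$ when $c_\pi$ is small enough.

Suppose that some estimator violates the theorem. Order each Poisson sample at random and apply the estimator to the first $n$, $m$ and $n'$ points. Given $\sigma,\eta$ and sufficiently large totals, these points have the required i.i.d. laws. By the Chernoff bound, some total is too small with probability at most $3e^{-9n'}\le e^{-L_0}/32$.

Choosing the nearer of $\gamma_0,\gamma_1$ gives a test whose two error probabilities are at most $\delta+e^{-L_0}/16$. By the Bretagnolle–Huber inequality, one of them is at least $\frac14e^{-\mathrm{KL}}\ge\frac14e^{-L_0/4}$. Hence $\delta\ge\frac3{16}e^{-L_0/4}\ge\frac3{16}\delta^{1/4}$. This is false for $\delta\le1/10$. ∎

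### A.5 Proof of Proposition 1

Here $R=1+TL/(N_0D^2)$. It suffices to prove (9) with probability at least $1-\delta/2$, since the arguments after (9) are unchanged.

Let $B$ be the power of two in $[8L,16L)$ and put $l=k/B$. Then $T/(lD^2)\le CR$. By assumption, $l/\rho^2$ exceeds an arbitrarily large constant. Choose $i$ so that $\Lambda=2^{-i}lT$ lies between $64T\rho^2/R^2$ and $128T\rho^2/R^2$.

Fix one of the $B$ pairs of blocks $(I,J)$ of size $l$. Write $\mathbf E$ for expectation over the data. Put
$$\varphi=\varphi_\Lambda,\qquad\psi=\sqrt l\,V^{-1/2}\varphi,\qquad\Gamma=\mathbb E\psi\otimes\psi,\qquad d=\mathbb Ey\psi.$$
We have $\mathbf E\langle\tilde f,S\tilde f\rangle\le ls^2$. We also have $\mathbf E\,\mathrm{tr}\,S\le2lT$ and $\mathbf E\|S-\mathbf ES\|_{HS}^2\le2lT\Lambda$. Since $\Gamma=V^{-1/2}(\mathbf ES)V^{-1/2}$, the last two bounds give $\mathbf E\|\Gamma\|_{HS}^2\le8lT/\Lambda$.

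Let $z=\mathbb Ey\varphi$ and $V_+=V+\varphi(x)\otimes\varphi(x)$ for a fresh $x$. The Sherman–Morrison formula and $\|\varphi\|^2\le\Lambda$ give
$$\frac{\langle d,\Gamma d\rangle}{\|d\|^2}=l\,\mathbb E\frac{\langle\varphi(x),V^{-1}z\rangle^2}{\langle z,V^{-1}z\rangle}\le4l\,\mathbb E\frac{\langle\varphi(x),V_+^{-1}z\rangle^2}{\langle z,V_+^{-1}z\rangle}.$$
The last fraction, summed over the $l+1$ exchangeable points defining $V_+$, is at most 1. So the left side has expectation at most 4.

By Markov's inequality and (6) with $w=1$, with probability at least $3/4$,
$$\|d\|^2\ge\frac{cD^2}{s^2+\Lambda/l}\ge\frac{cR}{\rho^2},\qquad\langle d,\Gamma d\rangle\le C\|d\|^2,\qquad\frac{\|\Gamma\|_{HS}^2}{l}\le\frac{CR^2}{\rho^2}\le CR\|d\|^2.$$
Given the first fold, the average $u$ of $y_j\psi(x_j)$ over $J$ has mean $d$ and covariance at most $\Gamma/l$. Also, $l\|d\|^2$ is large. So, with conditional probability at least $3/4$,
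$$\langle u,d\rangle\ge\|d\|^2/2,\qquad\langle u,\Gamma u\rangle\le C_1R\|d\|^2,$$
where $C_1\ge1$ is absolute. Take $2^r\in[16C_1R,32C_1R)$, which is admissible because $R\le4\rho^2$. By (7), the resulting candidate has $\mathcal J_3\ge2^{-r}\|d\|^2/4\ge c/\rho^2$.

The $B$ pairs are independent, so one of them succeeds except with probability $2^{-B}$. Its penalty satisfies $\mathrm{pen}+2B\le C(L_R+\log(k/\rho^2))$. This is an arbitrarily small multiple of $k/\rho^2$. Lemma 2 with $t=B$ gives (9), with total failure probability at most $3\cdot2^{-B}\le\delta/2$. ∎

### A.6 Lemmas 3 and 4 and their proofs

The first lemma shows that an empirical second-moment operator controls the population one after a small amount of mass is discarded.

**Lemma 3.** *Let $\varphi$ be a measurable map into a separable Hilbert space with $\|\varphi\|^2\le\kappa$. Let $x_1,\dots,x_l$ be i.i.d. copies of $x$. For $t>0$ put*
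$$S=\sum_j\varphi(x_j)\otimes\varphi(x_j),\qquad\beta=t+2l\,\mathbb E\|\varphi\|^4/\kappa^2.$$
*With probability at least $1-e^{-t}$ there is a measurable $w:\mathcal X\to[0,1]$ such that $\Sigma_w=\frac l5\mathbb E[w\,\varphi\otimes\varphi]$ satisfies*
$$\mathbb E(1-w)\le5\beta/l,\qquad\Sigma_w\preceq S+\tfrac\kappa2\mathrm{Id},\qquad\|(\Sigma_w-S)_+\|_{HS}\le\kappa\sqrt\beta.$$

*Proof.* Fix an orthonormal basis $(e_i)$. Let $\Pi$ be the law of a sequence $\theta$ of independent $N(0,1/\kappa)$ variables. For each $x$, the series $G_\theta(x)=\sum_i\theta_i\langle e_i,\varphi(x)\rangle$ converges almost surely. Its variance is $a(x)=\|\varphi(x)\|^2/\kappa\le1$. Put
$$\chi_\theta=G_\theta^2-a,\qquad\zeta_\theta=\mathbb Ee^{-\chi_\theta(x)},\qquad F_\theta=l(1-\zeta_\theta)-\sum_j\chi_\theta(x_j).$$
The expectation of $e^{F_\theta}$ over the sample is $(\zeta_\theta e^{1-\zeta_\theta})^l\le1$. By Fubini's theorem and Markov's inequality, $\int e^{F_\theta}d\Pi\le e^t$ with probability at least $1-e^{-t}$. We work on this event.

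Let $U\succeq0$ be supported on finitely many basis vectors. Let $\Pi_U$ be the centered Gaussian law with covariance $\kappa^{-1}\mathrm{Id}+U$. Its divergence from $\Pi$ is
$$\mathcal K(U)=\tfrac12\big[\kappa\,\mathrm{tr}\,U-\log\det(\mathrm{Id}+\kappa U)\big]\le\min\big(\tfrac\kappa2\mathrm{tr}\,U,\ \tfrac{\kappa^2}4\|U\|_{HS}^2\big).$$
The Donsker–Varadhan inequality gives $\int F_\theta\,d\Pi_U\le t+\mathcal K(U)$.

Write $z=\langle\varphi,U\varphi\rangle$. Then $\int\chi_\theta\,d\Pi_U=z$. Since $e^a(1+2a)^{-1/2}\le e^{a^2}\le1+2a^2$, we also have
$$\int e^{-\chi_\theta}d\Pi_U=\frac{e^a}{\sqrt{1+2a+2z}}\le\frac{1+2a^2}{\sqrt{1+2z/3}}\le1-\frac{\min(1,z)}5+2a^2.$$
The last step holds because $1-(1+2z/3)^{-1/2}$ is increasing and concave, vanishes at 0, and exceeds $1/5$ at 1. Therefore
$$\tfrac l5\mathbb E\min(1,z)\le\mathrm{tr}(US)+\mathcal K(U)+\beta.$$
Since $\min(1,z)=\min_{w\in[0,1]}(1-w+wz)$, this says that
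$$\sup_U\min_w\Big\{\tfrac l5\mathbb E(1-w)+\mathrm{tr}\,U(\Sigma_w-S)-\mathcal K(U)\Big\}\le\beta.$$

The functions $w$ form a convex, weakly compact subset of $L^2$. The expression in braces is affine and weakly continuous in $w$. It is concave and trace-norm continuous in $U$. Sion's minimax theorem therefore gives a single $w$ such that, for all $U$,
$$\tfrac l5\mathbb E(1-w)+\mathrm{tr}\,U(\Sigma_w-S)\le\beta+\min\big(\tfrac\kappa2\mathrm{tr}\,U,\ \tfrac{\kappa^2}4\|U\|_{HS}^2\big).$$
By continuity this extends to all positive trace-class $U$. Taking $U=0$ gives the first claim. Taking $U=\lambda\,u\otimes u$ with $\lambda\to\infty$ gives the second. Taking $U=2\kappa^{-2}(\Sigma_w-S)_+$ gives the third. ∎

The second lemma finds a good average without knowledge of $w$.

**Lemma 4.** *Let $\psi$ be a bounded measurable map into a separable Hilbert space, and let $w:\mathcal X\to[0,1]$. Put $\Gamma=\mathbb E[w\,\psi\otimes\psi]$ and $d=\mathbb Ewy\psi$. Suppose that, for positive integers $B'$ and $\ell$,*
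$$\|\Gamma\|\le1,\qquad\|\Gamma\|_{HS}^2\le B',\qquad\mathbb E(1-w)\le\frac1{16\ell},\qquad\|d\|^2\ge\frac{144}\ell.$$
*Take $2B'$ independent blocks, each of $\ell$ i.i.d. copies of $(x,y)$. With probability at least $1-e^{-B'/4}$ there are $B'$ blocks over which the average $u$ of $y\psi(x)$ satisfies $\langle u,d\rangle\ge\frac23\|d\|^2$ and $\langle u,\Gamma u\rangle\le4\|d\|^2$.*

*Proof.* Write $\|z\|_\Gamma^2=\langle z,\Gamma z\rangle$. Give each observation a conditionally independent Bernoulli mark $\iota_j$ with mean $w(x_j)$. For a block $b$ put
$$\xi_b=\ell^{-1}\sum_{j\in b}\iota_jy_j\psi(x_j)-d.$$
This vector has mean zero and covariance at most $\Gamma/\ell$.

Inspect the blocks in order. Let $Z$ be the sum of the vectors $\xi_b$ accepted so far. Accept the next block if all its marks equal 1 and
$$\langle\xi_b,d\rangle^2\le\frac{16\|d\|^2}\ell,\qquad\|\xi_b\|_\Gamma^2\le\frac{16B'}\ell,\qquad\langle\xi_b,\Gamma Z\rangle^2\le\frac{16\|Z\|_\Gamma^2}\ell.$$
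Given the past, the requirement on the marks fails with probability at most $1/16$. By Markov's inequality the same holds for each displayed requirement, using $\Gamma\preceq\mathrm{Id}$, $\mathrm{tr}\,\Gamma^2\le B'$ and $\Gamma^3\preceq\Gamma$ in turn. The number of accepted blocks thus dominates a $\mathrm{Bin}(2B',3/4)$ variable. By Hoeffding's inequality it is at least $B'$, except with probability $e^{-B'/4}$.

Keep the first $B'$ accepted blocks. Let $\alpha$ be the largest $\Gamma$-norm of their partial sums. Expanding the squares gives
$$\alpha^2\le B'\big(8\alpha/\sqrt\ell+16B'/\ell\big),$$
so $\alpha\le12B'/\sqrt\ell$. All marks in these blocks equal 1, so $u-d$ is the average of their vectors $\xi_b$. Hence
$$\|u\|_\Gamma\le\|d\|+12/\sqrt\ell\le2\|d\|,\qquad\langle u,d\rangle\ge\|d\|^2-4\|d\|/\sqrt\ell\ge\tfrac23\|d\|^2.\qquad∎$$
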